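# Exact posterior rates for location-scale mixtures of exponential power kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every $p>0$, the rate at which Bayesian mixtures of the kernel $C_p\exp\{-|x|^p\}$ with a common random bandwidth estimate a density with a locally $\beta$-Hölder logarithm. Up to logarithmic factors the worst-case Hellinger rate is $n^{-\beta_*/(2\beta_*+1)}$, for an explicit effective smoothness $\beta_*\le\beta$. If $p<2$, then $\beta_*=\min(\beta,p+1)$. Thus Laplace mixtures adapt up to smoothness two, and converge at rate $n^{-2/5}$ at every smoother density. If $p>2$ is not an even integer, the real zeros of the Fourier transform of the kernel cause a further loss. For simple zeros the minimax rate is attained if and only if $\beta(2\beta+1)\le p+1$. The results cover finite mixtures and Dirichlet process mixtures. A prior with clustered locations is shown to adapt to all $\beta$, for every $p$.

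*AMS subject classifications:* 62G07, 62G20.

*Keywords and phrases:* Bayesian density estimation, adaptation, Laplace mixtures, saturation, lower bounds.

## 1. Introduction

A mixture prior can adapt to the smoothness of a density even though its kernel is nonnegative. Rousseau [13] proved this for beta mixtures, and Kruijer, Rousseau and van der Vaart [10] for mixtures of $C_p\exp\{-|x|^p\}$. Shen, Tokdar and Ghosal [17] and Scricciolo [16] extended the Gaussian case to several dimensions, other priors and other metrics.

These results on location mixtures depend on the kernel being analytic, which here means that $p$ is an even integer. Theorem 1 in the manuscript version of [10] asserts the rate $n^{-\beta/(2\beta+1)}(\log n)^t$ for all $p$, with Laplace mixtures as an example, whereas the journal version concerns the analytic kernels. The results we know for other $p$ assume that the true density is itself a mixture of the kernel. Scricciolo [15] gave upper bounds in that setting. For Laplace mixtures of known scale, Gao and van der Vaart [5] obtained the rate $n^{-3/8}$, and Rousseau and Scricciolo [14] obtained $n^{-2/5}$ and faster rates by modelling the mixing density as a normal mixture.

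In the present work we find the exponent of the rate for all $p$ and $\beta$. The conclusion of [10] is shown to hold, under weaker conditions, on an explicit range of $(p,\beta)$. Outside this range it is false, and we replace it by matching upper and lower bounds. We then modify the prior so that the conclusion holds for all $(p,\beta)$.

As in [10] and [13], we use a mixing density different from the true density. It is found by Fourier inversion with a cut-off, as in deconvolution [4, 14, 16], where regularization near zeros of the Fourier transform is also familiar [2, 9]. The moment matching comes from [7, 8], and lower bounds are derived from prior mass estimates as in Castillo [1]. The new ingredients are a bandwidth much larger than the spacing of the components, an averaging over this bandwidth to avoid the zeros, and two lower bounds for approximation by positive mixtures.

We consider the mixtures
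$$
m=K_\sigma G=\psi_\sigma*G,\qquad \psi_\sigma(x)=\sigma^{-1}\psi(x/\sigma),\qquad \psi(x)=C_pe^{-|x|^p},\tag{1}
$$
where $G$ is a probability measure. We say that $m$ has $k$ components if $G$ is supported on at most $k$ points.

**Notation.** Let $\hat u(\xi)=\int e^{-i\xi x}u(x)\,dx$, and let $M(D)u$ be the function with Fourier transform $M\hat u$. The Hellinger distance $d_H(f,m)=\|\sqrt f-\sqrt m\|_2$ satisfies $d_H^2\le\|f-m\|_1\le2d_H$. The transportation distance for the cost $|x-y|\wedge1$ is denoted by $W$.

Let $r$ be the largest integer smaller than $\beta$. The norm of $C^\beta(I)$ is the sum of the suprema on $I$ of $|u|,\dots,|u^{(r)}|$ and the Hölder constant of order $\beta-r$ of $u^{(r)}$. We put $\|u\|_{(\beta)}=\sum_{j\in\mathbb Z}\|u\|_{C^\beta[j-1,j+1]}$. Inequality up to a constant is written $\lesssim$. When an accuracy $\epsilon$ is given, $\preceq$ denotes inequality up to a constant times a power of $\log(1/\epsilon)$.

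**Effective smoothness.** For even $p$ set $\beta_*=\beta$. Otherwise let $s=p+1$, and let $\nu$ be the largest multiplicity of a real zero of $\hat\psi$. By Lemma 1 below, $\nu=0$ if $p<2$, and $1\le\nu<\infty$ if $p>2$. If $\nu=0$, set $b=\infty$. If $\nu\ge1$, set $b=\beta+\kappa/2$, where
$$
\kappa=\begin{cases}\beta,&\nu=1,\ \beta\le1/2,\\ 1,&\nu=1,\ \beta>1/2,\\ \min\Big\{1,\max\Big(\dfrac\beta\nu,\dfrac{\beta-1/2}{\nu-1}\Big)\Big\},&\nu\ge2.\end{cases}\tag{2}
$$
Then define
$$
\frac1{\beta_*}=\max\Big\{\frac1\beta,\ \frac1s+\frac1b\Big\}.\tag{3}
$$
For $p<2$ this gives $\beta_*=\min(\beta,p+1)$. For non-even $p>2$, if the zeros are simple or $\beta\ge\nu-1/2$, it gives
$$
\frac1{\beta_*}=\max\Big\{\frac1\beta,\ \frac1{p+1}+\frac2{2\beta+1}\Big\}.\tag{4}
$$

**Conditions on $f_0$.** We observe an i.i.d. sample $X_1,\dots,X_n$ from a positive density $f_0$, with law $F_0$. Let $\mathcal F(\beta,B,\tau)$, with $\beta,B,\tau>0$, be the class of densities with the following properties.

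1. *Smoothness.* $\|\log f_0\|_{C^\beta[x-1,x+1]}\le B(1+|x|)^B$ for all $x$.
2. *Tails.* $F_0(|X|>x)\le Be^{-x^\tau}$ for all $x>0$.

Every density allowed in [10] lies in such a class. Indeed, comparing its Taylor expansions at two nearby points bounds the Hölder constant of $(\log f_0)^{(r)}$ by a polynomial, and integration bounds the lower derivatives. We need neither monotone tails nor tails lighter than those of $\psi$.

By Condition 1, $f_0$ is comparable to $f_0(x)$ within a distance $c(1+|x|)^{-C}$ of $x$. Condition 2 then gives $f_0(x)\lesssim(1+|x|)^Ce^{-|x|^\tau}$. Hence $\|f_0\|_\infty$ and $\|f_0\|_{(\beta)}$ are bounded over the class.

**Prior ($\Pi$).** The bandwidth $\sigma$ has an inverse gamma distribution and is independent of $G$. Let $\mathcal G(k,\delta)$ be the set of probability measures that give mass at least $1-\delta$ to some set of $k$ points. For constants $d_1,d_2>0$ and all $\delta\in(0,1/2)$ we assume that
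$$
\Pi\big(G\notin\mathcal G(k,\delta)\big)\lesssim e^{-d_1k},\qquad k\ge d_2\log(1/\delta),\tag{5}
$$
$$
\mathrm E_\Pi\, G([-y,y]^c)\lesssim e^{-y^{d_1}},\qquad y>0.\tag{6}
$$
We also assume that, for all $a\ge1$ and all $G_0$ supported on at most $k$ points of $[-a,a]$,
$$
\Pi\big(W(G,G_0)\le\delta\big)\ge\exp\big\{-d_2k\,(a+\log(k/\delta))^{d_2}\big\}.\tag{7}
$$
Section 5 verifies these conditions for the priors of [10] and for Dirichlet processes.

Our main results are the following.

**THEOREM 1.** *Let $p>0$ and let the prior satisfy (5)–(7). For all $\beta,B,\tau$ there is a $t<\infty$ such that, for $d$ the Hellinger or the $L_1$-metric,*
$$
\sup_{f_0\in\mathcal F(\beta,B,\tau)}\mathrm E_{f_0}\,\Pi\Big(d(f_0,m)>n^{-\beta_*/(2\beta_*+1)}(\log n)^t\,\Big|\,X_1,\dots,X_n\Big)\to0.
$$

When $\beta_*=\beta$, the exponent is the classical minimax exponent. In all other cases it is sharp as well.

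**THEOREM 2.** *Let the prior satisfy (5)–(7), and suppose that $\beta_*<\beta$. Consider the statement that, for some $t<\infty$,*
$$
\mathrm E_{f_0}\,\Pi\Big(d(f_0,m)\le n^{-\beta_*/(2\beta_*+1)}(\log n)^{-t}\,\Big|\,X_1,\dots,X_n\Big)\to0.\tag{8}
$$

*(i) If $p<2$, then (8) holds for every $f_0\in\mathcal F(\beta,B,\tau)$, in both metrics.*

*(ii) If $p>2$, there is an $f_0$, satisfying the conditions of [10] with smoothness $\beta$, for which (8) holds in the Hellinger metric. If $\kappa=1$, it also holds in the $L_1$-metric.*

For example, Laplace mixtures estimate the standard normal density at rate $n^{-2/5}$, up to logarithms, and no faster. Theorem 3 in Section 5 gives a prior for which $\beta_*$ can be replaced by $\beta$.

## 2. Approximation of smooth densities

We construct a mixture with about $\epsilon^{-1/\beta_*}$ components at Hellinger distance about $\epsilon$ from $f_0$. Three errors explain (3). Components at spacing $h$ resolve $f_0$ up to $h^\beta$. The singularity of $\psi$ at the origin contributes $(h/\sigma)^s$, and the zeros of $\hat\psi$ contribute $\sigma^b$. Lemma 2 treats a single bump, and Lemma 3 assembles the bumps and discretizes.

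Put $\gamma=\max(2,1/p)$. The following facts are essentially classical (see Pólya [11]), and are proved in Appendix B.

**LEMMA 1.** *(i) For all $j\ge0$, $\|\hat\psi^{(j)}\|_\infty\le C^{j+1}(j!)^\gamma$.*

*(ii) If $p$ is not even, then $|\hat\psi^{(j)}(\xi)|\le C^{j+1}j!\,|\xi|^{-s-j}$ for $\xi\ne0$, and $|\xi|^s\hat\psi(\xi)$ has a nonzero limit as $|\xi|\to\infty$.*

*(iii) If $p<2$, then $\hat\psi>0$. If $p>2$ is not even, then $\hat\psi$ is entire and has a finite, nonempty set of real zeros.*

Call a family of functions $M$ *regular* if they are supported in a common compact set and satisfy $\|M^{(j)}\|_\infty\le C^{j+1}(j!)^\gamma$ for all $j$, with a common $C$. These Gevrey bounds are preserved by products, and by reciprocals of functions bounded away from zero [12, Chapter 1]. Integrating by parts $j$ times and optimizing over $j$ shows that the kernel of $M(D)$ satisfies
$$
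|\check M(x)|\lesssim\exp(-c|x|^{1/\gamma}).\tag{9}
$$
If $M$ is constant near zero, all moments of $\check M$ of positive order vanish. Taylor's formula therefore gives, for $1\le q\le\infty$ and $t>0$,
$$
\|M(tD)u-M(0)u\|_q\lesssim\|u\|_{(\beta)}\times\begin{cases}t^{\beta}&\text{if $M$ is constant near }0,\\ t^{\beta\wedge1}&\text{in general.}\end{cases}\tag{10}
$$

Fix an even regular function $\theta$ with $1_{[-1,1]}\le\theta\le1_{[-2,2]}$. Put $\vartheta(\xi)=\theta(\xi/2)-\theta(\xi)$, which is supported in $1\le|\xi|\le4$. Applying (10) with $M=\theta$ and $q=2$ gives
$$
\int_{|\xi|>\lambda}|\hat u|^2\lesssim\lambda^{-2\beta}\|u\|_{(\beta)}^2.\tag{11}
$$

By the *analytic case* we mean that the kernel is either $\psi$ with $p$ even, or $\psi*\phi$ with $p$ arbitrary and $\phi$ the standard normal density. The second kernel is needed only for Theorem 3. Both satisfy Lemma 1(i), are $O(\exp(-c|x|^{p\wedge2}))$, and have bounded analytic extensions to $|\operatorname{Im}z|\le1$. In the analytic case we read $1/s=0$ and $\beta_*=\beta$.

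Throughout this section $\epsilon$ is small and $L=\log(1/\epsilon)$. A quantity is *negligible* if it is $O(\epsilon^j)$ for every $j$.

**LEMMA 2.** *Fix $A>\gamma$, put $\sigma_0=L^{-A}\epsilon^{1/\beta_*-1/s}$, and let $\sigma$ be uniformly distributed on $[\sigma_0,2\sigma_0]$. Let $u$ be real and supported in $[-1,1]$, with $\|u\|_{(\beta)}\lesssim1$. Then there are real functions $v=v_\sigma$, supported in $[-2,2]$, such that*
$$
\mathrm E\|v\|_\infty\lesssim L^{1-A(\beta\wedge1)},\qquad \mathrm E\|K_\sigma(u+v)-u\|_2^2\lesssim L^A\epsilon^2 .
$$

PROOF. Suppose first that we are not in the analytic case. Let $\zeta$ range over the real zeros of $\hat\psi$. All terms involving zeros are omitted if $\nu=0$. Fix powers of two $N_0,T_0$ such that the intervals $[\zeta-2/T_0,\zeta+2/T_0]$ are disjoint, avoid $0$, and lie in $[-N_0,N_0]$. Choose powers of two
$$
N\asymp\epsilon^{-1/s},\qquad R\asymp\sigma_0^{-\kappa}L^{-A}.
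$$
By (3), $\sigma_0\le L^{-A}\epsilon^{1/b}$, so $R\to\infty$ when $\nu\ge1$. Define
$$
Q(\xi)=\theta(\xi/N)-\sum_\zeta\theta(R(\xi-\zeta)),\qquad \Psi=1/\hat\psi-1,\qquad \tilde v=(Q\Psi)(\sigma D)u .
$$
The function $Q$ vanishes near each zero. Thus $Q\Psi$ is smooth, real and even, and $\tilde v$ is real.

*The error.* Since $\hat\psi(1+Q\Psi)-1=(\hat\psi-1)(1-Q)$,
$$
\|K_\sigma(u+\tilde v)-u\|_2\le2\|(1-Q)(\sigma D)u\|_2 .
$$
For $T\ge2T_0$ and each fixed $\xi$,
$$
\mathrm P\big(|\sigma\xi-\zeta|\le4/T\big)\lesssim T^{-1}\,1\{c\le\sigma_0|\xi|\le C\}.\tag{12}
$$
By (11) and (12), the expected squared error is at most a multiple of
$$
(\sigma_0/N)^{2\beta}+\sigma_0^{2\beta}/R\lesssim\epsilon^{2\beta/\beta_*}+L^A\sigma_0^{2b}\lesssim L^A\epsilon^2 .
$$

*The size of $\tilde v$.* Put $Q_0(\xi)=\theta(\xi/N_0)-\sum_\zeta\theta(T_0(\xi-\zeta))$. With $\lambda$ and $T$ running over powers of two,
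$$
Q(\xi)=Q_0(\xi)+\sum_{N_0\le\lambda<N}\vartheta(\xi/\lambda)+\sum_\zeta\sum_{T_0<T\le R}\vartheta(T(\xi-\zeta)).\tag{13}
$$
This splits $\tilde v$ into $O(L)$ terms. The functions
$$
Q_0\Psi,\qquad \lambda^{-s}\vartheta(\xi)\Psi(\lambda\xi),\qquad T^{-\nu}\vartheta(\xi)\Psi(\zeta+\xi/T)
$$
form a regular family. For the first two this follows from Lemma 1. For the third, write $\hat\psi(\xi)$ near $\zeta$ as $(\xi-\zeta)^j$, with $j\le\nu$, times a nonvanishing analytic function.

As $\Psi(0)=0$, (10) bounds the supremum norm of the first term by a multiple of $\sigma_0^{\beta\wedge1}$. It bounds the term indexed by $\lambda$ by a multiple of
$$
\lambda^s(\sigma_0/\lambda)^\beta\le\sigma_0^\beta(1+N^{s-\beta})\lesssim L^{-A\beta}(1+\epsilon^{\beta/\beta_*-1})\lesssim L^{-A\beta}.
$$

The term indexed by $(\zeta,T)$ can be bounded in two ways. First, it is unchanged if $u$ is replaced by $M_0(\sigma D)u$, where $M_0$ is a fixed regular function that equals one on the intervals around the zeros and vanishes near $0$. By (9) and (10) the term is therefore $O(T^\nu\sigma_0^\beta)$. Second, by Fourier inversion it is at most a multiple of
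$$
T^\nu\int|\hat u(\xi)|\,1\{|\sigma\xi-\zeta|\le4/T\}\,d\xi .
$$
By (11), (12) and the Cauchy–Schwarz inequality, this has expectation $O(T^{\nu-1}\sigma_0^{\beta-1/2})$. The expected supremum norm of the term is thus at most a multiple of
$$
\min\big\{R^\nu\sigma_0^\beta,\ R^{\nu-1}\sigma_0^{\beta-1/2}\big\}\lesssim L^{-A}.
$$
For the last inequality, use the first entry if $\kappa\nu\le\beta$. Otherwise, by (2), either $\nu\ge2$ and $\kappa(\nu-1)\le\beta-1/2$, or $\nu=1$ and $\beta>1/2$. In both cases use the second entry. Summing over the terms gives the required bound for $\mathrm E\|\tilde v\|_\infty$.

*Localization.* By (9), each term is the convolution of $u$ with a kernel bounded by $\epsilon^{-C}\exp(-c|x/t|^{1/\gamma})$, where $t$ is $\sigma$, $\sigma/\lambda$ or $\sigma T$. Since $\kappa\le1$, in all cases $t\lesssim L^{-A}$. As $A>\gamma$, the $L_2$-norm of $\tilde v$ outside $[-2,2]$ is negligible. We take $v=\tilde v1_{[-2,2]}$.

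In the analytic case take $Q(\xi)=\theta(\xi/c_0)$, with $c_0$ so small that the Fourier transform of the kernel is positive on the support of $Q$. Then $\|\tilde v\|_\infty\lesssim\sigma_0^{\beta\wedge1}$, the $L_2$-error is $O(\sigma_0^\beta)$, and the localization is the same. □

**LEMMA 3.** *Let $f_0\in\mathcal F(\beta,B,\tau)$. For all small $\epsilon$ there are $\sigma\le1$ and a probability measure $G_0$, supported on $k$ points of absolute value $\preceq1$, such that*
$$
d_H(f_0,K_\sigma G_0)\preceq\epsilon,\qquad k+\sigma^{-1}\preceq\epsilon^{-1/\beta_*}.
$$
*The constants are uniform over the class.*

PROOF. Let $a=2+(10L)^{1/\tau}$. By Condition 1 we can take $\ell=L^{-C_0}$ such that, for all $|x|\le a+4$, the function
$$
y\mapsto\log f_0(x+\ell y)-\log f_0(x)
$$
has $C^\beta[-3,3]$-norm at most one. In particular, $f_0\asymp f_0(x)$ within distance $3\ell$ of $x$.

Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\chi(y-i)=1$. For the points $x_i=i\ell$ in $[-a-2,a+2]$, put
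$$
u_i(y)=\chi(y)f_0(x_i+\ell y)/f_0(x_i).
$$
There are at most $L^{C_1}$ such points, and $\|u_i\|_{(\beta)}\lesssim1$. Apply Lemma 2 with $A(\beta\wedge1)>C_1+1$. By Markov's inequality there is a single $\sigma'\in[\sigma_0,2\sigma_0]$ for which the functions $v_i$ and $e_i=K_{\sigma'}(u_i+v_i)-u_i$ satisfy
$$
\sum_i\|v_i\|_\infty=o(1),\qquad\sum_i\|e_i\|_2^2\preceq\epsilon^2 .
$$
Set $\sigma=\ell\sigma'$ and
$$
g(x)=f_0(x)1\{|x|\le a+3\}+\sum_if_0(x_i)\,v_i\big((x-x_i)/\ell\big).
$$
At each $x$ at most five terms of the sum are nonzero, and each is $o(f_0(x))$. Hence $0\le g\le2f_0$, and $g$ vanishes outside $[-a-3,a+3]$.

The first term of $g$ equals $\sum_if_0(x_i)u_i((x-x_i)/\ell)$ plus a bounded remainder that vanishes on $[-a-1,a+1]$. Since $\sigma/\ell\le2L^{-A}$, the mass of the scaled kernel outside $[-\ell,\ell]$ is negligible. So for $|x|\le a$, up to a negligible term,
$$
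K_\sigma g(x)-f_0(x)=\sum_{i:\,|x-x_i|\le3\ell}f_0(x_i)\,e_i\big((x-x_i)/\ell\big).
$$
Let $\tilde G$ be the discretization of $g$ given by Lemma 6 in Appendix C. For $|x|\le a$ we obtain
$$
|K_\sigma\tilde G(x)-f_0(x)|\lesssim f_0(x)\Big(\epsilon+\sum_{i:\,|x-x_i|\le3\ell}\big|e_i\big((x-x_i)/\ell\big)\big|\Big)+\epsilon^{10}.
$$

For nonnegative numbers, $|y-z|\le y\rho+\delta$ implies $(\sqrt y-\sqrt z)^2\le4y\rho^2+2\delta$. Therefore the integral of $(f_0^{1/2}-(K_\sigma\tilde G)^{1/2})^2$ over $[-a,a]$ is $\preceq\epsilon^2$. Outside $[-a,a]$, both $f_0$ and $K_\sigma\tilde G$ have mass at most $2F_0(|X|>a-2)\lesssim\epsilon^{10}$ plus a negligible term. Finally, normalizing $\tilde G$ to a probability measure $G_0$ at most doubles the $L_2$-distance between the square roots. □

## 3. Limits to the approximation

We now show that the errors $(h/\sigma)^s$ and $\sigma^b$ cannot be avoided. In this section $p$ is not even, and constants may depend on $f_0$.

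Both arguments use the positivity of $G$ through one inequality. Fix $N_1>0$ and let $P_\sigma$ be the kernel of $\theta(\sigma D/N_1)$. Since $P_1$ decreases rapidly and $\psi\ge\psi(1)$ on $[-1,1]$, we have $|P_1|\le\sum_jc_j\psi(\cdot-j)$ for a summable sequence $c_j\ge0$. Hence $|P_\sigma|*G\le\sum_jc_j\,m(\cdot-j\sigma)$, where $m=K_\sigma G$. Also $m\le2f_0+2(\sqrt m-\sqrt{f_0})^2$. For bounded $f_0$ and any function $F\ge0$ it follows that
$$
\int F\cdot(|P_\sigma|*G)\le C(N_1)\big\{\|F\|_1+\|F\|_\infty\, d_H^2(f_0,m)\big\}.\tag{14}
$$

**LEMMA 4.** *Let $f_0$ be a density with $\|f_0\|_{(\beta)}<\infty$. There is a $c>0$ such that every mixture $m=K_\sigma G$ with $k$ components satisfies*
$$
\|f_0-m\|_1\ge c\min\{1,(k\sigma)^{-s}\},
$$
*provided that $\beta>s$ or $\sigma^sk^{s-\beta}\log(2k)\le c$. If $\beta>s$, then also $\|f_0-m\|_1\ge ck^{-s}$ for all $\sigma$.*

PROOF. Put $\eta=\|f_0-m\|_1$. Since $m\le C_p/\sigma$, we have $\eta\ge1/2$ when $\sigma$ exceeds some $\sigma_1$. We may therefore assume that $\sigma\le\sigma_1$, and then the second assertion follows from the first.

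Write $G_\lambda=\theta(D/\lambda)G$ and $\lambda_0=N_1/\sigma$, for a constant $N_1\ge N_0$ chosen below. Let $\Lambda$ be the smallest of the numbers $2^j\lambda_0$, $j\ge0$, that is at least $C_2k$. Choose $C_3$ such that $\int_{|x|>C_3}|\check\theta|\le1/4$, and let $S$ be the set of points within distance $C_3/\Lambda$ of an atom of $G$. Then $\int_SG_\Lambda\ge3/4$, and $S$ has Lebesgue measure at most $2C_3/C_2$.

By (14),
$$
\int_S|G_{\lambda_0}|\le C(N_1)(2C_3/C_2+\eta).
$$
Take $C_2=16C_3C(N_1)$. We may assume that $C(N_1)\eta\le1/8$, as otherwise there is nothing to prove. Then $\|G_\Lambda-G_{\lambda_0}\|_1\ge1/2$. In particular $\Lambda>\lambda_0$, so $\Lambda<2C_2k$.

The difference $G_\Lambda-G_{\lambda_0}$ is the sum of $\vartheta(D/\lambda)G$ over $\lambda=2^j\lambda_0<\Lambda$. We have
$$
\vartheta(D/\lambda)G=(\lambda\sigma)^sM(D/\lambda)m,\qquad M(\xi)=\frac{\vartheta(\xi)}{(\lambda\sigma)^s\hat\psi(\lambda\sigma\xi)} .
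$$
These functions $M$, for $\lambda\sigma\ge N_0$, form a regular family. Writing $m=(m-f_0)+f_0$ and using (9) and (10), we obtain
$$
\frac12\le C\sum_\lambda(\lambda\sigma)^s\eta+C\sum_\lambda(\lambda\sigma)^s\lambda^{-\beta},
$$
with $C$ independent of $N_1$.

If $\beta>s$, the last sum is $O(\sigma_1^\beta N_1^{s-\beta})$, and we choose $N_1$ so large that the last term is at most $1/4$. If $\beta\le s$, take $N_1=N_0$. The last sum is then $O(\sigma^sk^{s-\beta}\log(2k))$, and the last term is again at most $1/4$ if $c$ is small. In both cases $1\lesssim(k\sigma)^s\eta$. □

The next lemma uses a chirp, in the spirit of the Hardy–Littlewood series [19, Chapter V]. At every large frequency its Fourier transform is nearly as large as (11) allows on average.

**LEMMA 5.** *Let $p>2$, and suppose that $\kappa=1$ or $\nu\ge2$. There is a density $f_0$, satisfying the conditions of [10] with smoothness $\beta$, such that for all probability measures $G$ and all $\sigma\le1/2$,*
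$$
d_H(f_0,K_\sigma G)\gtrsim\sigma^b\,(\log(1/\sigma))^{-5}.
$$
*For $\sigma>1/2$ the distance is bounded away from zero. If $\kappa=1$, the same holds for the $L_1$-distance.*

PROOF. *Construction.* For $\xi\ge100$ let
$$
\alpha(\xi)=\xi^{-\beta-1/2}(\log\xi)^{-3},\qquad\Theta(\xi)=\xi/\log\xi .
$$
Then $|\Theta'|\le1/4$, $|\Theta''(\xi)|\asymp\xi^{-1}(\log\xi)^{-2}$ and $\Theta^{(j)}(\xi)=O(\xi^{1-j})$. Let $U$ be the real function with
$$
\hat U(\xi)=(1-\theta(\xi/100))\,\alpha(\xi)e^{-i\Theta(\xi)},\qquad\xi>0 .
$$
It is the sum of $U_\lambda=\vartheta(D/\lambda)U$ over the powers of two $\lambda\ge16$. Van der Corput's inequality (A4) gives $\|U_\lambda^{(j)}\|_\infty\lesssim\lambda^{j-\beta}(\log\lambda)^{-2}$ for each $j$. Hence $\|U_\lambda\|_{C^\beta(\mathbb R)}\lesssim(\log\lambda)^{-2}$, and $U\in C^\beta(\mathbb R)$.

For $|x|\ge1$, the derivative of the phase $x\xi-\Theta(\xi)$ is at least $|x|/2$ in absolute value. Repeated integration by parts gives $U_\lambda^{(j)}(x)=O((\lambda|x|)^{-l})$ for all $j$ and $l$. So $(1-\theta)U$ is a Schwartz function. The function $V=\theta U$ lies in $C^\beta$, is supported in $[-2,2]$, and $\hat V-\hat U$ decreases rapidly.

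Let $\varphi(x)=\exp(-c_1x^{2j})$, for an integer $j>p/2$. Both $\hat\varphi$ and $\hat V$ are nonzero entire functions, and $\hat\varphi(0)>0$. Excluding countably many $c_1>0$, we may assume that they have no common real zero. On the real line, $\hat\varphi$ is real, while $\operatorname{Im}\hat V$ is analytic and not identically zero. At each of the countably many zeros of $\operatorname{Im}\hat V$, at most one $\delta$ makes $\hat\varphi+\delta\hat V$ vanish. We can therefore choose $\delta>0$ such that $\delta|V|\le\varphi/2$ and $\hat\varphi+\delta\hat V$ has no real zero.

Let $f_0$ be the density proportional to $\varphi+\delta V$. Its logarithm is locally in $C^\beta$, and outside $[-2,2]$ it equals $-c_1x^{2j}$ plus a constant. So $f_0$ satisfies the conditions of [10]. Moreover, for some $c_2>0$,
$$
\hat f_0(\xi)=c_2\,\alpha(\xi)e^{-i\Theta(\xi)}(1+o(1)),\qquad\xi\to\infty.\tag{15}
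$$

*A single frequency.* Let $\zeta>0$ be a zero of $\hat\psi$ of multiplicity $\nu$, and put $\omega=\zeta/\sigma$ and $m=K_\sigma G$. Since $\hat m(\omega)=0$,
$$
2d_H(f_0,m)\ge\|f_0-m\|_1\ge|\hat f_0(\omega)| .
$$
The right side is bounded away from zero when $\sigma$ is. By (15), this also proves the lemma when $\kappa=1$.

*A band of frequencies.* It remains to treat small $\sigma$ when $\kappa<1$ and $\nu\ge2$. By (2),
$$
\kappa\nu\ge\beta,\qquad\kappa(\nu-1)\ge\beta-1/2.\tag{16}
$$
In the rest of this proof let $L=\log(1/\sigma)$, $R=\sigma^{-\kappa}L^4$, $\rho=\sigma R$ and $H=d_H(f_0,m)$. Define $g$ by
$$
\hat g(\xi)=\theta(\rho(\xi-\omega))\,e^{-i\Theta(\xi)}.
$$
Note that $1/\rho=o(\omega)$. By (15), Plancherel's theorem and (A4),
$$
\Big|\int f_0\bar g\Big|\gtrsim\frac{\alpha(\omega)}\rho,\qquad\|g\|_2\lesssim\rho^{-1/2},\qquad\|g\|_\infty\lesssim\sigma^{-1/2}L.\tag{17}
$$

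On the support of $\hat g$, the function $\xi\mapsto\hat\psi(\sigma\xi)$ is $O(R^{-\nu})$ and its derivative is $O(\rho R^{-\nu})$. With $x_0=\Theta'(\omega)$, we also have $|\Theta'(\xi)-x_0|\lesssim\sigma/\rho=1/R$ there. Put $w=\rho+1/R$. Applying Plancherel's theorem to $e^{ix_0\xi}\hat\psi(\sigma\xi)\hat g(\xi)$ and to its derivative gives
$$
\big\|(1+|x-x_0|/w)\,K_\sigma g\big\|_2\lesssim R^{-\nu}\rho^{-1/2}.
$$
By the Cauchy–Schwarz inequality, $\|K_\sigma g\|_1\lesssim R^{-\nu}(w/\rho)^{1/2}$.

With $N_1=2\zeta$ we have $K_\sigma g=P_\sigma*K_\sigma g$. Hence (14), with $F=|K_\sigma g|$, yields
$$
\Big|\int m\bar g\Big|\le\int|K_\sigma g|\,dG\lesssim R^{-\nu}(w/\rho)^{1/2}+\|g\|_\infty H^2 .
$$
Since $|f_0-m|\le2\sqrt{f_0}\,|\sqrt m-\sqrt{f_0}|+(\sqrt m-\sqrt{f_0})^2$, we also have
$$
\Big|\int(f_0-m)\bar g\Big|\lesssim\|g\|_2H+\|g\|_\infty H^2 .
$$
Combining these bounds with (17) and multiplying by $\rho^{1/2}$ gives
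$$
\sigma^\beta R^{-1/2}L^{-3}\lesssim R^{-\nu}w^{1/2}+H+R^{1/2}LH^2 .
$$
By (16), the first term on the right is at most
$$
R^{-1/2}\big(\sigma^{1/2}R^{1-\nu}+R^{-\nu}\big)\le2\sigma^\beta R^{-1/2}L^{-4},
$$
which is of smaller order than the left side. So either $H\gtrsim\sigma^\beta R^{-1/2}L^{-3}$ or $H\gtrsim\sigma^{\beta/2}R^{-1/2}L^{-2}$. Both imply $H\gtrsim\sigma^{\beta+\kappa/2}L^{-5}$. □

## 4. The proofs of Theorems 1 and 2

The kernel is bounded, absolutely continuous and Hölder of order $p\wedge1$, and $\int(1+|x|)|\psi'|<\infty$. Coupling $G$ and $G'$, and differentiating in $\sigma$, we find
$$
\|K_\sigma G-K_{\sigma'}G'\|_1\lesssim\frac{W(G,G')}{\sigma\wedge1}+\Big|\log\frac\sigma{\sigma'}\Big|,\tag{18}
$$
$$
\|K_\sigma G-K_\sigma G'\|_\infty\lesssim(\sigma\wedge1)^{-2}\,W(G,G')^{p\wedge1}.\tag{19}
$$

PROOF OF THEOREM 1. We use the standard results (A1)–(A3) of Appendix A. All bounds are uniform over $\mathcal F(\beta,B,\tau)$.

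*Prior mass.* Take $\epsilon=n^{-\beta_*/(2\beta_*+1)}$, so that $\epsilon^{-1/\beta_*}=n\epsilon^2$, and let $\sigma$ and $G_0$ be given by Lemma 3. Let $a_n=(2\log n)^{1/\tau}$, and let $f_n$ be $f_0$ conditioned on $[-a_n,a_n]$. Then $\|f_n-f_0\|_1\lesssim n^{-2}$.

Let $G_1$ be the uniform distribution on $\sigma\mathbb Z\cap[-a_n-1,a_n+1]$, and put $G_2=(1-1/n)G_0+G_1/n$. This measure has $\preceq n\epsilon^2$ atoms, of absolute value $\preceq1$. For a large constant $C_4$, consider the mixtures $m=K_{\sigma'}G$ with
$$
\sigma\le\sigma'\le(1+1/n)\sigma,\qquad W(G,G_2)\le n^{-C_4}.\tag{20}
$$
By (18), they satisfy $d_H(f_n,m)\preceq\epsilon$. On $[-a_n,a_n]$ we have $K_{\sigma'}G_1\gtrsim1/a_n$, so (19) gives $m\ge n^{-2}$ there. Thus $\|f_n/m\|_\infty\lesssim n^2$. By (A1), the first two moments of $\log(f_n/m)$ under $f_n$ are $\preceq\epsilon^2$.

The prior probability of the interval in (20) is at least a multiple of $n^{-1}e^{-C/\sigma}$. Together with (7), this shows that for $\tilde\epsilon_n=\epsilon(\log n)^{t_1}$ and $t_1$ large,
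$$
\Pi\big(KL(f_n,\tilde\epsilon_n)\big)\ge e^{-n\tilde\epsilon_n^2}.
$$
We apply (A2) to $f_n$. The laws of the sample under $f_n$ and $f_0$ differ by $O(1/n)$ in total variation, and $f_n\ge f_0$ on $[-a_n,a_n]$. Therefore, with $F_0^n$-probability tending to one,
$$
\int\prod_{i=1}^n\frac{m}{f_0}(X_i)\,d\Pi(m)\ge e^{-3n\tilde\epsilon_n^2}.\tag{21}
$$

*The sieve.* Let $k_n=\lceil4n\tilde\epsilon_n^2/d_1\rceil$ and $y_n=n^{1/d_1}$, and define
$$
\mathcal S_n=\big\{K_\sigma G:\ n^{-1}\le\sigma\le e^n,\ G\in\mathcal G(k_n,1/n),\ G([-y_n,y_n]^c)\le1/n\big\}.
$$
The restriction on $\sigma$ fails with prior probability $O(e^{-cn})$. By (5), (6) and Markov's inequality, $\Pi(\mathcal S_n^c)\lesssim e^{-4n\tilde\epsilon_n^2}$. By (21) and Fubini's theorem,
$$
\mathrm E_{f_0}\,\Pi(\mathcal S_n^c\mid X_1,\dots,X_n)\to0.\tag{22}
$$

*Testing.* Every member of $\mathcal S_n$ is within $L_1$-distance $O(1/n)$ of a mixture with $k_n$ components located in $[-y_n,y_n]$. Use a grid of mesh $n^{-2}$ for the locations, a grid of mesh $1/n$ for $\log\sigma$, and an $l_1$-net of radius $1/n$ and size at most $(5n)^{k_n}$ for the weights. By (18), $\mathcal S_n$ is covered by $\exp(Ck_n\log n)$ Hellinger balls of radius $O(n^{-1/2})$.

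Put $\bar\epsilon_n=\tilde\epsilon_n\log n$, so that $k_n\log n=o(n\bar\epsilon_n^2)$. By (A3) there are tests of $f_0$ against $\{m\in\mathcal S_n:d_H(f_0,m)>4\bar\epsilon_n\}$ whose level tends to zero and whose errors of the second kind are at most $e^{-cn\bar\epsilon_n^2}$. By (21), the expected posterior mass of this set is at most $o(1)+\exp(3n\tilde\epsilon_n^2-cn\bar\epsilon_n^2)\to0$. With (22), this proves the theorem for any $t>t_1+1$. □

PROOF OF THEOREM 2. We first show that, for large $k$, every mixture $m$ with $k$ components satisfies
$$
d(f_0,m)\gtrsim k^{-\beta_*}(\log k)^{-5}.\tag{23}
$$
In case (i) we have $\beta>s=\beta_*$, and (23) follows from Lemma 4.

In case (ii), note that $\nu=1$ and $\beta\le1/2$ would give $b=3\beta/2$, and hence $\beta_*=\beta$ because $s>3$. So Lemma 5 applies, and we take its density $f_0$. If $\sigma\ge k^{-\beta_*/b}$, that lemma gives (23). Suppose that $\sigma<k^{-\beta_*/b}$. Since $1/\beta_*=1/s+1/b$,
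$$
(k\sigma)^s\le k^{\beta_*},\qquad\sigma^sk^{s-\beta}\log(2k)\le k^{\beta_*-\beta}\log(2k)\to0 .
$$
Now Lemma 4 gives (23).

By (22), the posterior concentrates on densities within $L_1$-distance $2/n$, and hence within Hellinger distance $(2/n)^{1/2}$, of a mixture with $k_n$ components. Here $k_n\lesssim n^{1/(2\beta_*+1)}(\log n)^{2t_1}$. As $\beta_*/(2\beta_*+1)<1/2$, (23) and the triangle inequality give (8) for any $t>2t_1\beta_*+5$. □

## 5. Examples of priors

### 5.1. Finite mixtures

Suppose that the prior satisfies conditions (8)–(11) of [10], with a nonnegative power of the logarithm in the first of these. The number of components then has an exponential tail, which gives (5). The probability of a location outside $[-y,y]$ is $O(e^{-y^c})$, which gives (6).

To check (7), put $\eta=\min\{\delta/2,1/(2k),e^{-a^p}\}$, so that $a\le|\log\eta|^{1/p}$. By the remaining two conditions, with probability at least a multiple of $\exp\{-Ck(1+\log k)^C\log(1/\eta)\}$ there are $k$ components whose locations and weights are each within $l_1$-distance $\eta$ of those of $G_0$. On this event $W(G,G_0)\le\delta$. Theorems 1 and 2 therefore apply to all these priors.

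### 5.2. Dirichlet processes

Let $G$ be a Dirichlet process with total mass $M$, and with a base density between $ce^{-|x|^C}$ and $Ce^{-|x|^c}$. Condition (6) is immediate. In the stick-breaking representation the weights are $V_j\prod_{i<j}(1-V_i)$, with independent $\mathrm{Beta}(1,M)$ variables $V_j$. Minus the logarithm of the mass left after $k$ steps has a gamma distribution with shape $k$ and rate $M$. This mass therefore exceeds $\delta$ with probability at most $(eM\log(1/\delta)/k)^k$, which gives (5).

For (7), require the first $k$ locations to be within $\eta=\delta/(3k^2)$ of the atoms of $G_0$. Require also that $V_1,\dots,V_k$ be within $\eta$ of stick-breaking proportions for the weights of $G_0$. Then $W(G,G_0)\le\eta+2k^2\eta\le\delta$, and the event has probability at least $(c\eta^{1+(M\vee1)}e^{-(a+1)^C})^k$.

### 5.3. Clustered locations

By Theorem 2, adaptation to all $\beta$ with non-even $p$ requires a prior outside the class (5)–(7). It suffices to let the number of components be large at a small prior cost. The following construction is a finite, random-scale relative of the Laplace–normal convolutions of [14].

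Draw $(\sigma,G)$ from a prior as in Section 1, with $G=\sum_jw_j\delta_{\mu_j}$. Independently, draw a positive integer $J$ with $\Pi(J=j)\propto j^{-2}$. With $\Phi$ the standard normal distribution function, put $z_i=\Phi^{-1}((i-1/2)/J)$ and
$$
m(x)=\sum_j\sum_{i=1}^J\frac{w_j}J\,\psi_\sigma(x-\mu_j-\sigma z_i).\tag{24}
$$
If $G$ has $k$ atoms, this is a mixture (1) with $kJ$ components. The prior depends on neither $n$ nor $\beta$.

**THEOREM 3.** *For the prior (24), Theorem 1 holds with $\beta$ in place of $\beta_*$, for all $p>0$ and $\beta>0$.*

PROOF. Let $H_J$ be the uniform distribution on $z_1,\dots,z_J$. Then (24) is the mixture of the kernel $\psi^{[J]}=\psi*H_J$ with bandwidth $\sigma$ and mixing measure $G$. The distribution function of $H_J$ is $\Phi$ rounded to the nearest multiple of $1/J$, so $|H_J-\Phi|\le\min\{1/J,\Phi,1-\Phi\}$. Since $\psi^{[J]}-\psi*\phi=\psi'*(H_J-\Phi)$,
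$$
\|\psi^{[J]}-\psi*\phi\|_1+\|\psi^{[J]}-\psi*\phi\|_\infty\lesssim J^{-1/2}.\tag{25}
$$
The first absolute moments of the $H_J$ are bounded. Hence (18) and (19) hold uniformly for the kernels $\psi^{[J]}$ and $\psi*\phi$.

Repeat the proof of Theorem 1, using the analytic case of Lemma 3 for $\psi*\phi$. Add to (20) the requirement $J=n^{C_5}$, for a large integer $C_5$. By (25) the Hellinger bound and the lower bound on $m$ remain valid, and the prior mass changes only by a power of $n$. In the sieve leave $J$ unrestricted. By (25), every $\psi^{[J]}$ is within $L_1$-distance $O(1/n)$ of one with $J\le n^2$, so the entropy increases by $O(\log n)$. The rest of the proof is unchanged. □

## 6. Conclusion

For the usual mixture priors with a common bandwidth, the exponent of the posterior rate is determined by the smoothness of $f_0$, the order of the singularity of the kernel, and the multiplicity of the real zeros of its Fourier transform. Within the exponential power family, these priors adapt to every smoothness if and only if $p$ is even. Clustering the locations removes this restriction.

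We have not optimized the power of $\log n$, and for even $p$ we claim no improvement of the known powers. We have also not determined for which $p$ the zeros of $\hat\psi$ are simple; see [3] for the literature on these zeros. When $\beta_*<\beta$ and $\kappa<1$, which requires a multiple zero, the matching lower bound is proved for the Hellinger metric only.

## Appendix A

We use the following published results. Let $KL(f,\delta)$ be the set of densities $m$ with $\int f(\log(f/m))^j\le\delta^2$ for $j=1,2$.

**(A1)** ([8], Lemma 8.) For densities $f,m$ and $j=1,2$,
$$
\int f(\log(f/m))^j\lesssim d_H^2(f,m)\,(1+\log\|f/m\|_\infty)^j .
$$

**(A2)** ([6], Lemma 8.1.) If $X_1,\dots,X_n$ are i.i.d. from $f$, then with probability at least $1-1/(n\delta^2)$,
$$
\int\prod_i(m/f)(X_i)\,d\Pi(m)\ge e^{-2n\delta^2}\,\Pi(KL(f,\delta)).
$$

**(A3)** (Le Cam and Birgé; see [6], Section 7.) Suppose that a set of densities is covered by $N$ Hellinger balls of radius $\delta$. There is a test of $f_0$ with level at most $Ne^{-cn\delta^2}$ whose error of the second kind is at most $e^{-cn\delta^2}$ at every member $m$ with $d_H(f_0,m)>4\delta$. The constant $c>0$ is universal.

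**(A4)** (Van der Corput; see [18], Section VIII.1.2.) If $S$ is real and smooth, with $|S''|\ge\lambda>0$ on a bounded interval $I$, then for every smooth $u$,
$$
\Big|\int_Iue^{iS}\Big|\lesssim\lambda^{-1/2}\Big(\sup_I|u|+\int_I|u'|\Big).
$$

## Appendix B: Proof of Lemma 1

Part (i) follows from $\|\hat\psi^{(j)}\|_\infty\le\int|x|^j\psi=\Gamma((j+1)/p)/\Gamma(1/p)$ and Stirling's formula.

For (ii), let $\xi>0$, so that $\hat\psi(\xi)=2C_p\operatorname{Re}\int_0^\infty e^{i\xi x-x^p}dx$. Rotate the path to the ray $\arg z=\varphi_0$, where $0<\varphi_0<\pi/(2(p\vee1))$. The integral of $e^{i\xi z}$ along this ray is $i/\xi$, which is purely imaginary. Hence
$$
\hat\psi(\xi)=2C_p\operatorname{Re}I(\xi),\qquad I(\xi)=\int_{\arg z=\varphi_0}e^{i\xi z}(e^{-z^p}-1)\,dz .
$$
On the ray $|e^{-z^p}-1|\le|z|^p$. Thus $I$ is analytic and $O(|\xi|^{-s})$ in the sector $|\arg\xi|<\varphi_0/2$, and Cauchy's estimates bound its derivatives. By rescaling and dominated convergence, $\xi^sI(\xi)\to-\Gamma(s)e^{i\pi s/2}$. So
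$$
\xi^s\hat\psi(\xi)\to2C_p\Gamma(s)\sin(\pi p/2)\ne0 .
$$

For (iii), if $p<2$ then $t\mapsto e^{-t^{p/2}}$ is completely monotone. Hence $\psi$ is a scale mixture of centred normal densities, and $\hat\psi>0$. If $p>2$, then $\hat\psi$ is entire, and by (ii) it has finitely many real zeros when $p$ is not even. If there were none, $\hat\psi$ would be positive and $e^{-|x|^p}$ would be a characteristic function. Its second derivative at zero vanishes, so it would be constant, a contradiction. □

## Appendix C: Discretization

We keep the notation of the proof of Lemma 3.

**LEMMA 6.** *There is a measure $\tilde G$ on $[-a-3,a+3]$, supported on $\preceq\epsilon^{-1/\beta_*}$ points and obtained by moving the mass of $g$ over distances at most $\sigma$, such that*
$$
|K_\sigma\tilde G(x)-K_\sigma g(x)|\lesssim\epsilon f_0(x)+\epsilon^{10},\qquad|x|\le a .
$$

PROOF. Cut $[-a-3,a+3]$ into cells at the multiples of $h$. On each closed cell $I$, replace $g$ by a positive measure on at most $q$ points with the same moments of orders $0,\dots,q-1$. Such a measure exists by Carathéodory's theorem ([7], Lemma A.1). The cell contributes at most $2E_I(x)\int_Ig$ to the error at $x$, where $E_I(x)$ is the uniform distance on $I$ from $y\mapsto\psi_\sigma(x-y)$ to the polynomials of degree less than $q$.

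Outside the analytic case, take $h=\sigma\epsilon^{1/s}$ and a fixed integer $q>s$. We have $|\psi(t)-\psi(0)|\lesssim|t|^p$ and $|\psi^{(q)}(t)|\lesssim|t|^{p-q}$ for $t\ne0$. Suppose that the distance from $x$ to $I$ lies in $[jh,(j+1)h)$. The first bound for $j=0$, and Taylor's formula for $j\ge1$, give
$$
E_I(x)\lesssim\sigma^{-1}(h/\sigma)^p(1+j)^{p-q}.
$$
Cells within distance $\ell$ of $x$ have $\int_Ig\lesssim hf_0(x)$. Since $q-p>1$, together they contribute at most a multiple of $f_0(x)(h/\sigma)^{p+1}=\epsilon f_0(x)$. The other cells contribute $O(\sigma^{-1}\psi(\ell/\sigma))$, which is negligible.

In the analytic case take $h=\sigma/2$ and $q=\lceil CL\rceil$. Cauchy's estimates give $E_I(x)\lesssim\sigma^{-1}2^{-q}$, which is $O(\epsilon^{10})$ for large $C$.

In both cases the number of support points is $O(qa/h)\preceq\epsilon^{-1/\beta_*}$. □
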